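# FNNC Converges: Optimal Fair Classification by Two-Step SGD on Wide Networks with Noisy or Smoothed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to train a fair neural classifier is to compute a fairness measure from the predicted probabilities on each mini-batch and add it to the cross-entropy with a Lagrange multiplier. One then descends in the weights and ascends in the multiplier. This is the FNNC method of Padala and Gujar. Its loss is non-convex even in the logits, so convergence theorems for convex losses do not apply at any width.

We prove that the method reaches the global optimum, for binary labels and constraints that are convex in the group rates. These include Demographic Parity and Equalized Odds with positive tolerance, and Disparate Impact in cross-multiplied form. We assume a wide network, a zero initial output layer, small steps, large fresh batches, and labels with integrable log-odds. The last iterate then approaches the best fair predictor among all measurable functions. The result covers deep ReLU networks in the kernel scaling and a mean-field network with heavy-tailed initialization. With smoothed labels and an added performance term, the randomized decisions approach the Bayes-optimal fair error or Q-mean for every distribution with bounded features. Some noise assumption is necessary: on a noiseless four-point distribution, the same training ends with a parity gap above 0.9.

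## 1 Introduction

Classifiers that decide on loans, jobs or bail are often required to treat groups comparably. The usual requirements are *Demographic Parity* (DP), *Equalized Odds* (EO) and the $p\%$-rule for *Disparate Impact* (DI). Each constrains averages over groups, so the learning task is a constrained optimization problem.

Padala and Gujar [2020] proposed to solve this problem directly. Their method, FNNC, evaluates the constraint on the output probabilities of a network and runs two-step mini-batch stochastic gradient descent (SGD) on the Lagrangian. They bound the generalization error of the batch losses, but claim only local optimality for the optimizer. In their note on convex surrogates they suggest that more is true: the network in effect learns its own surrogate, and SGD then finds a fair and accurate classifier.

There are three obstacles to proving this. First, the constraint involves sigmoids with both signs, so the loss remains non-convex even for a linearized network. Second, a small gradient says only that the residual is nearly uncorrelated with the features. On a continuous population this does not make the residual small. Third, descent–ascent can cycle, so that the average network is fair while no individual network is.

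We overcome these obstacles starting from one identity. At each input, the derivative of the FNNC loss is a positive multiple of the logistic-regression derivative toward the optimal *penalized* probability. Label noise bounds the multiple from below. This gives a precise meaning to the learned surrogate.

*Our Contribution:* For binary labels and constraints convex in the rates, we prove the following.

i) With noisy labels, every stationary point of the Lagrangian whose features approximate the optimal logit is nearly a global minimum (Theorem 1).

ii) For regular and expressive networks, the last iterate of two-step SGD on fresh batches approaches the constrained optimum, with a polynomial bound for smoothed labels (Theorem 2).

iii) Three families of wide networks satisfy these conditions (Theorem 3). With label smoothing they attain Bayes-optimal fair performance for every distribution with bounded features (Theorem 4).

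iv) Without noise or smoothing, the conclusion is false (Theorem 5).

To our knowledge, this is the first proof that gradient descent–ascent on a network, with constraints on its output probabilities, reaches the population optimum.

## 2 Related Work

Guarantees for constrained classification are mainly of three kinds.

i) The first kind assumes that unconstrained problems can be solved. Reductions call a cost-sensitive learner and return a mixture of classifiers [Agarwal et al., 2018; Narasimhan, 2018; Cotter et al., 2019]. Chamon et al. [2023] and Elenter et al. [2024] study exact or approximate global minimizers of the Lagrangian. Plug-in methods estimate conditional probabilities and post-process them [Hou and Zhang, 2024]. Bayes-optimal fair classification is therefore known to be attainable by other algorithms. Our question is whether end-to-end gradient training attains it.

ii) The second kind supplies convexity. Chen et al. [2022] train wide networks using convex surrogates. Fatkhullin et al. [2025] assume an invertible change of variables to a convex problem. Without constraints, Ji et al. [2021] prove consistency of wide shallow networks for the convex logistic loss.

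iii) The third kind analyzes practical iterations and proves convergence to stationary points [Lowy et al., 2022; Bosák et al., 2026].

Several of our tools have precedents. Monotonicity of the gradient toward one target underlies the learning of generalized linear models [Kakade et al., 2011] and weak quasi-convexity [Hardt et al., 2018]. A logarithmic barrier prevents saturation in tabular policy gradient [Agarwal et al., 2021]. Comparing SGD with an earlier iterate is a device of Shamir and Zhang [2013], and adding primal and dual gaps follows Yang et al. [2020]. Elenter et al. [2024] use strong convexity in function space as we do. Our counterexample exploits the growth of logits on separable data [Soudry et al., 2018]. Veldanda et al. [2022] observed empirically that fairness penalties can be ineffective in overparameterized networks.

## 3 Preliminaries and Background

Let $(X,A,Y)$ be random, with $X$ in the unit ball of $\mathbb R^d$, protected attribute $A$, and label $Y\in\{0,1\}$. A *predictor* is a measurable function $p$ of $x$ with values in $[0,1]$. Its decision $\hat Y$ equals $1$ with probability $p(X)$. The attribute need not be part of $X$. Norms of functions are taken under the law of $X$.

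**Definition 1 (Rates).** Fix events $G_1,\dots,G_k$ determined by $(A,Y)$, each of probability at least $\pi_0>0$, and functions $b_j$ with values in $[0,1]$. The rates of $p$ are
$$r_j(p)=\mathbb E[b_j(A,Y,\hat Y)\mid G_j].$$

Conditioning on $X$ gives $r_j(p)=r_j(0)+\mathbb E[w_j(X)p(X)]$, where $|w_j(x)|\le \mathbf P(G_j\mid x)/\mathbf P(G_j)$. Hence $|w_j|\le1/\pi_0$, $\mathbb E|w_j|\le1$, and
$$\|r(p)-r(p')\|_\infty\le \|p-p'\|_2/\sqrt{\pi_0}.\tag{1}$$

**Definition 2 (Convex constraint).** A convex constraint is an inequality $c(r(p))\le0$, where $c:\mathbb R^k\to\mathbb R$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $|c|\le1$ on $[0,1]^k$. We require the constant predictor $1/2$ to be strictly feasible: $c(r(1/2))\le-\epsilon_0<0$.

For binary $A$, write $r_a=\mathbf P(\hat Y=1\mid A=a)$ and $r_{ay}=\mathbf P(\hat Y=1\mid A=a,Y=y)$. For $\epsilon,\rho\in(0,1)$, the following are convex constraints.

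- DP: $c=\frac12(|r_1-r_0|-\epsilon)$.
- EO: $c=\frac14(|r_{10}-r_{00}|+|r_{11}-r_{01}|-\epsilon)$.
- DI: $c=\frac12\max(\rho r_0-r_1,\ \rho r_1-r_0)$.

The last is the rule $\min(r_1/r_0,r_0/r_1)\ge\rho$ with denominators cleared. Padala and Gujar differentiate the ratio itself, and we do not analyze that form. Several attributes or groups are handled by taking a maximum of constraints.

The training target $\tilde Y$ is either $Y$ or the smoothed label $\gamma+(1-2\gamma)Y$, with $0<\gamma<1/2$. Put $\eta(x)=\mathbb E[\tilde Y\mid X=x]$.

**Definition 3 (Noisy labels).** The labels are noisy if $\mathbb E\log\frac1{\eta(1-\eta)}<\infty$. We write $\varpi(\gamma)=\mathbf P(\eta(X)\notin[\gamma,1-\gamma])$.

For noisy labels, $\varpi(\gamma)\to0$ as $\gamma\to0$. Labels smoothed at level $\gamma$ are always noisy and have $\varpi(\gamma)=0$.

### Problem Framework

The cross-entropy is $l_{CE}(p)=\mathbb E[-\eta\log p-(1-\eta)\log(1-p)]$. We allow an additional convex performance term $\psi:\mathbb R^k\to\mathbb R$, which is $M_0$-Lipschitz for $\|\cdot\|_\infty$ and takes values in $[0,M_0]$ on $[0,1]^k$. The basic FNNC objective has $\psi=0$ and $M_0=0$. The problem is
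$$\boxed{\ \min_{p\ \text{measurable}}\ J(p)=l_{CE}(p)+\psi(r(p))\quad\text{s.t.}\quad c(r(p))\le0\ }\tag{2}$$
It has a unique solution $p^*$ (Lemma 5). We write
$$L(p,\lambda)=J(p)+\lambda c(r(p)),\qquad D(\lambda)=\inf_pL(p,\lambda),\qquad \bar\lambda=\frac{1+M_0}{\epsilon_0}.$$

## 4 FNNC and Its Convergence

### 4.1 Network Architecture

The network has parameters $\theta=(v,\omega)$, logit $f_\theta(x)=\langle v,\Phi_\omega(x)\rangle$, and output $p_\theta=\sigma(f_\theta)$, where $\sigma(u)=1/(1+e^{-u})$. The feature map $\Phi_\omega$ comprises all hidden layers. By $\nabla f_\theta$ we mean the vector computed by backpropagation. Its $v$-block is $\Phi_\omega$.

### 4.2 Loss Function and Optimizer

Training starts from $v_0=0$ and $\lambda_0=0$. It uses $B$ independent batches, each of $S$ i.i.d. samples. Let $\hat l_t$ and $\hat r_t$ be the cross-entropy and rates of $p_t=p_{\theta_t}$ under the empirical law of batch $t$. A rate is set to zero if its event is missed. For $t=0,\dots,B-1$, take any subgradient $\mu_t\in\partial(\psi+\lambda_tc)(\hat r_t)$ and set
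$$\boxed{\ \theta_{t+1}=\theta_t-\alpha g_t,\qquad \lambda_{t+1}=[\lambda_t+\beta\,c(\hat r_t)]_+\ }\tag{3}$$
Here $g_t=\nabla\hat l_t+\sum_j\mu_{t,j}\nabla\hat r_{t,j}$ is the backpropagated gradient of the batch Lagrangian. The weights are neither projected, regularized nor averaged.

Put $T=\alpha B$ and $\Lambda=\beta B$, and assume $T,\Lambda\ge1$. Define
$$M=M_0+\Lambda,\qquad Q=1+M/\pi_0,\qquad \Theta=\{\theta:\|\theta-\theta_0\|\le2\sqrt{MT}\}.$$
Then $\lambda_t\le\beta t\le\Lambda$ and $\|\mu_t\|_1\le M$.

### 4.3 Convergence Bounds

For $\mu\in\mathbb R^k$, let $F_\mu(p)=l_{CE}(p)+\langle\mu,r(p)\rangle$, and write $F_\mu(\theta)$ for $F_\mu(p_\theta)$. Up to an additive constant, $F_\mu(\theta)$ is the expectation of $\varphi(f_\theta(X))$, where
$$\varphi(u)=-\eta\log\sigma(u)-(1-\eta)\log(1-\sigma(u))+z\sigma(u)\tag{4}$$
with $\eta=\eta(X)$ and $z=\langle\mu,w(X)\rangle$. Accordingly, $\nabla F_\mu(\theta)=\mathbb E[\varphi'(f_\theta)\nabla f_\theta]$.

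The function $\varphi$ is non-convex when $|z|>1$. For $0<\eta<1$ it still has a unique minimizer (Lemma 1), which we denote by $u_\mu(X)$.

**Theorem 1.** *Let the labels be noisy, $\|\mu\|_1\le M$ and $0<\gamma<1/2$. For every $\theta=(v,\omega)$ and every $\bar v$ with $\|\langle\bar v,\Phi_\omega\rangle-u_\mu\|_1\le\kappa$,*
$$F_\mu(\theta)-\min_pF_\mu(p)\le\frac Q\gamma\Big(\langle\nabla_vF_\mu(\theta),v-\bar v\rangle+Q\kappa\Big)+Q\varpi(\gamma).$$
*If also $\mu\in\partial(\psi+\lambda c)(r(p_\theta))$ for some $\lambda\ge0$ and $\nabla_vF_\mu(\theta)=0$, then*
$$L(p_\theta,\lambda)-D(\lambda)\le Q^2\kappa/\gamma+Q\varpi(\gamma).$$

To analyze training we need two properties of the network. Both concern the fixed ball $\Theta$. We make no assumption about the trajectory.

**Definition 4.** Let $H,R\ge1$. The network is *$(H,\zeta)$-regular* if, for all $x$ and all $\theta,\theta'\in\Theta$,
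$$\|\nabla f_\theta(x)\|\le H,\qquad \|\Phi_{\omega'}(x)-\Phi_\omega(x)\|\le H\|\theta'-\theta\|,$$
$$|f_{\theta'}(x)-f_\theta(x)-\langle\nabla f_\theta(x),\theta'-\theta\rangle|\le H\|\theta'-\theta\|^2+\zeta.$$
It is *$(R,\kappa)$-expressive* if, for all $\theta\in\Theta$ and $\|\mu\|_1\le M$, some $\bar v$ with $\|\bar v\|\le R$ satisfies $\|\langle\bar v,\Phi_\omega\rangle-u_\mu\|_1\le\kappa$.

**Theorem 2.** *There is a universal polynomial $\mathsf P=\mathsf P(H,M,T,R,1/\pi_0,1/\gamma)$ with the following property. Let the labels be noisy, and let the network be $(H,\zeta)$-regular and $(R,\kappa)$-expressive. For $\delta\in(0,1)$ and $\gamma\in(0,1/2)$, put $\nu=\sqrt{\log(2kB/\delta)/(\pi_0S)}$ and*
$$\mathcal E=\frac{\bar\lambda^2}{\Lambda}+2Q^2\varpi(\gamma)+\frac{2Q^2}{\gamma}\Big(R\sqrt{\frac{3M}T}+Q\kappa\Big)+\mathsf P\sqrt{\alpha+\nu+\zeta}.$$
*If $\mathcal E\le1$, then with probability at least $1-\delta$ the last iterate of (3) satisfies*
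$$\|p_B-p^*\|_2\le2\sqrt{\mathcal E},\qquad c(r(p_B))\le2\sqrt{\mathcal E/\pi_0},\qquad J(p_B)\le J(p^*)+5\bar\lambda\sqrt{\mathcal E/\pi_0}.$$

For smoothed labels the term $\varpi(\gamma)$ vanishes. The required values of $B$, $S$, $1/\kappa$ and $1/\zeta$ are then polynomial in the inverse accuracy and in $H$, $R$, $\bar\lambda$, $1/\pi_0$, $1/\gamma$ and $\log(k/\delta)$. The conclusions concern the population, and the number of parameters enters only through the constants of Definition 4. The proofs are in Appendices A and B.

## 5 Networks and Results

### 5.1 Hyperparameters

Let $\tilde x=(x,1)/\sqrt2$. We consider three families, indexed by a width $m$.

**(N1) Deep ReLU networks.** Fix a depth $\ell$. Put $z^0=\tilde x$, $z^i=\operatorname{relu}(W^iz^{i-1})/\sqrt m\in\mathbb R^m$, and $\Phi=z^\ell$. The entries of the matrices $W^i$ start as independent standard Gaussians. All layers are trained.

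**(N2) Smooth networks with a wide branch.** Take any feature map that is continuous in $(\omega,x)$ together with its first two $\omega$-derivatives, with any fixed initialization. Append a frozen copy of the first layer of (N1) to its features.

**(N3) Mean-field networks.** Put $f=\frac1m\sum_ia_i\tanh\langle W_i,\tilde x\rangle$ and $\theta=(a,W)/\sqrt m$, which gives the usual mean-field learning rate. Initially $W_i=s_ie_i$, where $e_i$ is uniform on the unit sphere and $\mathbf P(s_i>s)=s^{-1/2}$ for $s\ge1$, all independently. All units are trained.

A statement holds *for suitable hyperparameters* if it holds for all sufficiently large $\Lambda,T,m,B,S$, chosen in that order, with $\alpha=T/B$ and $\beta=\Lambda/B$. Each threshold may depend on the problem and on the earlier choices. Probabilities now include the initialization.

### 5.2 Performance across Distributions

**Theorem 3.** *Let the labels be noisy and let $\Delta,\delta\in(0,1)$. For each of (N1)–(N3) and for suitable hyperparameters, with probability at least $1-\delta$,*
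$$\|p_B-p^*\|_2\le\Delta,\qquad c(r(p_B))\le\Delta,\qquad J(p_B)\le J(p^*)+\Delta.$$

Next let $\psi_0$ be a convex performance measure that is $1$-Lipschitz for $\|\cdot\|_\infty$ and takes values in $[0,1]$ on $[0,1]^k$. Examples are the error rate and the Q-mean loss $\sqrt{(\mathrm{fpr}^2+\mathrm{fnr}^2)/2}$. Its Bayes-optimal fair value is
$$\psi_0^*=\inf\{\psi_0(r(p)):c(r(p))\le0\}.$$

**Theorem 4.** *Take any distribution as in Section 3, noisy or not, and let $\Delta,\delta\in(0,1)$. Train any of (N1)–(N3) with smoothed labels, $\psi=M_0\psi_0$, and the tightened constraint $(c+\epsilon_0/M_0)/2$. For all sufficiently large $M_0$ and suitable hyperparameters, with probability at least $1-\delta$,*
$$c(r(p_B))\le0,\qquad \psi_0(r(p_B))\le\psi_0^*+\Delta.$$
*If the optimal fair predictor is a.e. unique and $\{0,1\}$-valued, then in addition the rule $\mathbf 1[p_B>1/2]$ differs from it on a set of probability at most $\Delta$.*

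For DI, the first conclusion says that the randomized decisions obey the $p\%$-rule on the population. The covering argument of Padala and Gujar gave no guarantee for this constraint.

**Theorem 5.** *There are a distribution with $X$ supported on four points and $Y=\mathbf 1[X>0]$, and an absolute constant $C_0$, with the following property. Train (N1) with one hidden layer, unsmoothed labels, $\psi=0$, and the DP constraint with any $\epsilon\in(0,1)$. Let $\delta\in(0,1)$, $\Lambda\ge1$ and $T\ge C_0\Lambda$. For all sufficiently large $m,B,S$, chosen in that order, with probability at least $1-\delta$,*
$$|r_1(p_B)-r_0(p_B)|>0.9.$$

This range of hyperparameters includes that of Theorem 3. On this distribution, any fixed amount of label smoothing therefore turns failure into convergence. The proofs are in Appendices C, D and E.

### 5.3 Comparative Results

- **[Chen et al., 2022].** This is the closest guarantee for gradient training of networks. The weights follow surrogates that are convex in the network output, and the result is a mixture of iterates. We differentiate the non-convex constraint itself and compare one network with all feasible predictors.
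- **[Elenter et al., 2024].** They bound the infeasibility of individual minimizers of the Lagrangian. We show that a single-loop stochastic method finds and tracks near-minimizers.
- **[Fatkhullin et al., 2025].** Their global guarantees, for proximal and bundle methods, need a reparameterization with convex range and a Lipschitz inverse, at least locally or in a generalized sense. The predictors of a finite network generally form a non-convex set, and the sigmoid has no Lipschitz inverse. We need neither property.
- **[Bosák et al., 2026].** They prove criticality without feasibility, and ask for natural assumptions under which a practical method converges. Theorem 2 gives such assumptions for binary classification with convex rate constraints.

## 6 Discussion and Conclusion

For wide networks and noisy labels, the non-convexity of the FNNC loss does not prevent global convergence. Cross-entropy pulls saturated outputs back to where the constraint can act on them. On noiseless data this pull disappears, and label smoothing restores it.

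The results have limits. We analyze plain SGD on fresh batches, whereas FNNC was run with Adam over many epochs. The polynomial in Theorem 2 is not optimized. The features in (N2) and (N3) may move substantially, but the proof uses units that are frozen or barely turn, so it shows no advantage of feature learning. Lemma 1 uses a scalar logit, and we leave three or more classes open.

## Appendix A: Proof for Theorem 1

**Lemma 1.** *Let $0<\eta<1$ and $z\in\mathbb R$. The function (4) has a unique minimizer $u^*$, which is continuous in $(\eta,z)$. With $p=\sigma(u)$ and $q=\sigma(u^*)$,*
$$\varphi'(u)=(p-q)\,\Omega(p),\qquad \Omega(p)=(1-p)\frac\eta q+p\,\frac{1-\eta}{1-q}.\tag{5}$$
*Moreover $|u^*|\le\log\frac{1+|z|}{\eta(1-\eta)}$, and*
$$\varphi(u)-\varphi(u^*)\le\frac{1+|z|}{\min(\eta,1-\eta)}\,\varphi'(u)(u-u^*),\tag{6}$$
$$\varphi(u)-\varphi(u^*)\le\varphi'(u)(u-u^*)+|z|.\tag{7}$$

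*Proof.* We have $\varphi'(u)=p-\eta+zp(1-p)$. This polynomial in $p$ equals $-\eta$ at $0$ and $1-\eta$ at $1$, so it has a root $q\in(0,1)$. Its quotient by $p-q$ is affine with slope $-z$. Evaluating the quotient at $0$ and $1$ gives (5).

Since $\Omega\ge\min(\eta,1-\eta)>0$ on $[0,1]$, the root is unique and simple. It therefore gives the minimizer and depends continuously on $(\eta,z)$.

Next, $\Omega(1-q)=1$, so $\Omega\le1+|z|$ on $[0,1]$. At the endpoints this says $q\ge\eta/(1+|z|)$ and $1-q\ge(1-\eta)/(1+|z|)$, which bounds $|u^*|$.

Now write
$$\varphi(u)-\varphi(u^*)=\int_{u^*}^u(\sigma(s)-q)\,\Omega(\sigma(s))\,ds.$$
Monotonicity of $\sigma$ gives $0\le\int_{u^*}^u(\sigma(s)-q)\,ds\le(p-q)(u-u^*)$. The two bounds on $\Omega$ then give (6).

For (7), substitute $\Omega(\sigma(s))=\Omega(p)+z(p-\sigma(s))$. The first term contributes at most $\varphi'(u)(u-u^*)$. Between $u^*$ and $u$ we have $0\le(\sigma-q)(p-\sigma)\le\sigma(1-\sigma)$, and $\sigma(1-\sigma)$ integrates to $1$ over $\mathbb R$. So the second term contributes at most $|z|$. ∎

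*Proof of Theorem 1.* Here $1+|z|\le Q$, so $|\varphi'|\le Q$. By (5), $\varphi'(u)(u-u^*)\ge0$. Use (6) where $\eta\in[\gamma,1-\gamma]$ and (7) elsewhere. This gives
$$F_\mu(\theta)-\min F_\mu\le\frac Q\gamma\,\mathbb E[\varphi'(f_\theta)(f_\theta-u_\mu)]+Q\varpi(\gamma).$$
Replacing $u_\mu$ by $\langle\bar v,\Phi_\omega\rangle$ changes the expectation by at most $Q\kappa$ and turns it into $\langle\nabla_vF_\mu(\theta),v-\bar v\rangle$.

For the second claim, the subgradient inequality gives $L(p_\theta,\lambda)-L(p,\lambda)\le F_\mu(\theta)-F_\mu(p)$ for every $p$. ∎

## Appendix B: Proof for Theorem 2

The subgradient $\mu_t$ may jump at every step, so we average over short windows. Put
$$N=\Big\lceil\sqrt{\alpha+\nu+\zeta}\,/\alpha\Big\rceil,\qquad \tau=N\alpha,\qquad \bar g_s=\frac1N\sum_{t=s}^{s+N-1}g_t=\frac{\theta_s-\theta_{s+N}}\tau.$$
We write $O^*(y)$ for a quantity whose norm is at most $y$ times a universal polynomial in $H,M,T,R,1/\pi_0,1/\gamma$. Only finitely many such polynomials occur. We take $\mathsf P$ large enough that $\mathcal E\le1$ makes $\tau$, and each $O^*(\tau)$ below, at most $1/4$. Then
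$$\tau\le2\sqrt{\alpha+\nu+\zeta},\qquad \alpha,\nu,\zeta\le\tau^2,\qquad \beta\le M\alpha,\qquad 1/N\le\tau,\qquad N/B\le\tau.$$
In this appendix, subscripts $s,t$ denote time. We abbreviate $r_t=r(p_t)$, $c_t=c(r_t)$ and $\Psi_t=\psi+\lambda_tc$.

**Lemma 2.** *With probability at least $1-\delta$, for every $t<B$ with $\theta_t\in\Theta$,*
$$\|\hat r_t-r_t\|_\infty=O^*(\nu),\qquad g_t=\nabla F_{\mu_t}(\theta_t)+O^*(\nu).$$

*Proof.* By Chernoff's bound, every batch has at least $\pi_0S/2$ samples in every $G_j$, except with probability $kBe^{-\pi_0S/8}\le\delta/2$.

We use Hoeffding's inequality in Hilbert space [Pinelis, 1994]. An average of $n$ i.i.d. vectors of norm at most $H$ lies within $2H\sqrt{2\log(2/\delta')/n}$ of its mean, except with probability $\delta'$.

Conditionally on $\theta_t$, apply this to $\nabla\hat l_t$. Conditioning also on which samples lie in $G_j$, apply it to $\hat r_{t,j}$ and $\nabla\hat r_{t,j}$. Take $\delta'=\delta/(6kB)$ and a union bound. Since $\|\mu_t\|_1\le M$, the bound on $g_t$ follows even though $\mu_t$ depends on the batch. ∎

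The rest of the argument is deterministic on this event. Define the energy
$$V_t=L(p_t,\lambda_t)-\sum_{i<t}(\lambda_{i+1}-\lambda_i)c_i.$$

**Lemma 3.** *All iterates lie in $\Theta$. Moreover,*
$$\alpha\sum_{s<B-N}\|\bar g_s\|^2\le3M+O^*(\tau),\qquad V_B\le V_a+O^*(\tau)\quad\text{for all }a\le B.$$
*This lemma uses neither label noise nor expressiveness.*

*Proof.* Suppose $\theta_0,\dots,\theta_{n-1}\in\Theta$, where $n\le B$. For these indices, $g_t$ and $V_t$ are $O^*(1)$. Over at most $N$ steps, the parameters, features, logits, rates, multiplier and energy change by $O^*(\tau)$.

Since $\mu_t\in\partial\Psi_t(\hat r_t)$, Lemma 2 gives, for every $r$,
$$\Psi_t(r)\ge\Psi_t(r_t)+\langle\mu_t,r-r_t\rangle-O^*(\tau^2).\tag{8}$$
Let $s\le t<\min(s+N,n)$. Using (8), regularity, the bounds $|\varphi'|,|\varphi''|\le Q$, and Lemma 2,
$$\begin{aligned}L(p_s,\lambda_t)-L(p_t,\lambda_t)&\ge F_{\mu_t}(\theta_s)-F_{\mu_t}(\theta_t)-O^*(\tau^2)\\&\ge\langle g_t,\theta_s-\theta_t\rangle-O^*(\tau^2).\end{aligned}$$
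The left side differs from $V_s-V_t$ by $\sum_{i=s}^{t-1}(\lambda_{i+1}-\lambda_i)(c_i-c_s)=O^*(\tau^2)$.

Sum the identity
$$\|\theta_{t+1}-\theta_s\|^2-\|\theta_t-\theta_s\|^2=2\alpha\langle g_t,\theta_s-\theta_t\rangle+\alpha^2\|g_t\|^2$$
over one window. For $s+N\le n$ this gives
$$\tau^2\|\bar g_s\|^2\le2\alpha\sum_{j<N}(V_s-V_{s+j})+O^*(\tau^3).\tag{9}$$
For $0\le a\le b\le n-N$ and $j<N$,
$$\sum_{s=a}^{b-1}(V_s-V_{s+j})=\sum_{i<j}(V_{a+i}-V_{b+i})=j\,\big(V_a-V_b+O^*(\tau)\big).$$
Sum (9) over $a\le s<b$ and multiply by $\alpha/\tau^2$. Since $\alpha^2N(N-1)/\tau^2=1-1/N$ and $\alpha B=T$,
$$\alpha\sum_{s=a}^{b-1}\|\bar g_s\|^2\le V_a-V_b+O^*(\tau).\tag{10}$$
Also $V_0\le1+M_0$ and $V_b\ge-2\Lambda$, so $V_0-V_b\le3M$.

We now show that $\theta_n\in\Theta$. This is immediate if $n\le N$. Otherwise take $b=n-N$ and note that
$$\alpha\sum_{s<b}\bar g_s=\frac1N\sum_{i<N}(\theta_i-\theta_{b+i})=\theta_0-\theta_n+O^*(\tau).$$
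By Cauchy–Schwarz and (10), $\|\theta_n-\theta_0\|\le\sqrt{3MT}+O^*(\tau)\le2\sqrt{MT}$.

By induction all iterates lie in $\Theta$. Both displayed claims follow from (10) with $b=B-N$, since $V$ changes by $O^*(\tau)$ over the last window. ∎

Let $\Gamma_t=L(p_t,\lambda_t)-D(\lambda_t)\ge0$ be the primal gap, and let $\bar\Gamma=\frac1B\sum_{t<B}\Gamma_t$.

**Lemma 4.** $\displaystyle\bar\Gamma\le\frac Q\gamma\Big(R\sqrt{3M/T}+Q\kappa\Big)+Q\varpi(\gamma)+O^*(\tau).$

*Proof.* Fix $s<B-N$, and let $\bar\mu$ be the average of $\mu_t$ over $s\le t<s+N$. Averaging (8) gives, for $r\in[0,1]^k$,
$$\Psi_s(r)\ge\Psi_s(r_s)+\langle\bar\mu,r-r_s\rangle-O^*(\tau).$$
Hence $\Gamma_s\le F_{\bar\mu}(\theta_s)-\min F_{\bar\mu}+O^*(\tau)$.

The vector $\nabla_vF_\mu(\theta)=\mathbb E[\varphi'(f_\theta)\Phi_\omega]$ is affine in $\mu$. For fixed $\mu$, it changes by $O^*(\tau)$ over a window. So Lemma 2 gives
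$$\nabla_vF_{\bar\mu}(\theta_s)=\frac{v_s-v_{s+N}}\tau+O^*(\tau).$$
Apply Theorem 1 with the vector $\bar v$ supplied by expressiveness, and use
$$2\langle v_s-v_{s+N},v_s\rangle=\|v_s\|^2-\|v_{s+N}\|^2+O^*(\tau^2).$$
The result is
$$\Gamma_s\le\frac Q\gamma\Big(\frac{\|v_s\|^2-\|v_{s+N}\|^2}{2\tau}+R\|\bar g_s\|+Q\kappa\Big)+Q\varpi(\gamma)+O^*(\tau).$$
The comparator $\bar v$ may differ between windows, but only the bound on its norm remains.

Sum over $s<B-N$ and divide by $B$. The differences of squares telescope to at most $\sum_{s<N}\|v_s\|^2$, which is $O^*(N\tau^2)$ because $v_0=0$. Lemma 3 and Cauchy–Schwarz give $\frac1B\sum_s\|\bar g_s\|\le\sqrt{3M/T}+O^*(\tau)$. The last $N$ gaps contribute $O^*(N/B)=O^*(\tau)$. ∎

**Lemma 5.** *For $\lambda\ge0$, the function $L(\cdot,\lambda)$ has a unique minimizer $p^\lambda$, and*
$$\|p-p^\lambda\|_2^2\le2\big(L(p,\lambda)-D(\lambda)\big).\tag{11}$$
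*The derivative $D'(\lambda)=c(r(p^\lambda))$ exists and is $1/\pi_0$-Lipschitz. The function $D$ has a maximizer $\lambda^*\le\bar\lambda$. The predictor $p^*=p^{\lambda^*}$ uniquely solves (2), and $J(p^*)=D(\lambda^*)$.*

*Proof.* The predictors form a closed bounded convex subset of $L^2$. On this set $L(\cdot,\lambda)$ is lower semicontinuous by Fatou's lemma. It is $1$-strongly convex because $\eta/p^2+(1-\eta)/(1-p)^2\ge1$. This gives existence, uniqueness and (11).

Write $c^\lambda=c(r(p^\lambda))$. Adding two instances of (11) and using (1),
$$\pi_0(c^\lambda-c^{\lambda'})^2\le\|p^\lambda-p^{\lambda'}\|_2^2\le(\lambda'-\lambda)(c^\lambda-c^{\lambda'}).$$
So $c^\lambda$ is $1/\pi_0$-Lipschitz in $\lambda$. It is a supergradient of the concave function $D$, hence its derivative.

We have $D(0)\ge0$ and
$$D(\lambda)\le L(1/2,\lambda)\le1+M_0-\epsilon_0\lambda.\tag{12}$$
So a maximizer $\lambda^*\le\bar\lambda$ exists. At it, $c^{\lambda^*}\le0$ and $\lambda^*c^{\lambda^*}=0$. Thus $p^{\lambda^*}$ is feasible with value $D(\lambda^*)$. Every other feasible $p$ has $J(p)\ge L(p,\lambda^*)>D(\lambda^*)$. ∎

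*Proof of Theorem 2.* Let $\Gamma'_t=D(\lambda^*)-D(\lambda_t)\ge0$ be the dual gap, and put $U_t=\Gamma_t+\Gamma'_t$. Since $\mathcal E\le1$ and $\bar\lambda\ge1$, we have $\lambda^*\le\Lambda$.

*The average gap.* From $D(\lambda^*)\le L(p_t,\lambda^*)$ we get $\Gamma'_t\le\Gamma_t+(\lambda^*-\lambda_t)c_t$. The update (3) gives
$$(\lambda_{t+1}-\lambda^*)^2\le(\lambda_t-\lambda^*)^2-2\beta(\lambda^*-\lambda_t)c(\hat r_t)+\beta^2.$$
Summing and using Lemma 2,
$$\frac1B\sum_{t<B}U_t\le2\bar\Gamma+\frac{\bar\lambda^2}{2\Lambda}+O^*(\tau).\tag{13}$$

*The last gap.* We have $U_t=L(p_t,\lambda_t)-2D(\lambda_t)+D(\lambda^*)$. Since $D'$ is Lipschitz, for each $a<B$,
$$U_B-U_a=V_B-V_a+\sum_{t=a}^{B-1}(\lambda_{t+1}-\lambda_t)\big(c_t-2D'(\lambda_t)\big)+O^*(\tau).$$
Write $\lambda_{t+1}-\lambda_t=\beta\chi_t\,c(\hat r_t)$ with $\chi_t\in[0,1]$. By (1) and (11),
$$c_t\big(c_t-2D'(\lambda_t)\big)\le\big(c_t-D'(\lambda_t)\big)^2\le2\Gamma_t/\pi_0.$$
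Lemmas 2 and 3 now give $U_B\le U_a+2\Lambda\bar\Gamma/\pi_0+O^*(\tau)$. Averaging over $a$ and using (13) and Lemma 4,
$$U_B\le2Q\bar\Gamma+\frac{\bar\lambda^2}{2\Lambda}+O^*(\tau)\le\mathcal E.$$

*The three conclusions.* Feasibility of $p^*$ gives $L(p^*,\lambda_B)\le D(\lambda^*)$. Applying (11) at $\lambda_B$ to both $p_B$ and $p^*$,
$$\|p_B-p^*\|_2\le\sqrt{2\Gamma_B}+\sqrt{2\Gamma'_B}\le2\sqrt{\mathcal E}.$$
By (1), $|c_B-c(r(p^*))|\le2\sqrt{\mathcal E/\pi_0}$, which gives the constraint bound.

Finally $D(\lambda_B)\ge-\mathcal E\ge-1$, so (12) gives $\lambda_B\le2\bar\lambda$. Therefore
$$J(p_B)-J(p^*)\le\Gamma_B+\lambda_B\,|c_B-c(r(p^*))|\le5\bar\lambda\sqrt{\mathcal E/\pi_0}.\qquad∎$$

## Appendix C: Proof for Theorem 3

Let $\hat x=\tilde x/\|\tilde x\|$. For a kernel $K$, write $(Kb)(x)=\mathbb E[K(x,X)b(X)]$. The next lemma uses the standard universality argument [Steinwart, 2001].

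**Lemma 6.** *Let $K(x,x')=n(x)n(x')\sum_{i\ge0}a_i\langle\hat x,\hat x'\rangle^i$, where $n$ is positive and continuous. Suppose the $a_i$ are nonnegative and summable, and are positive either for all even $i$ or for all odd $i$. If the labels are noisy, then for every $M$ and $\kappa>0$ there is a finite set $\mathcal B\subset L^\infty$ such that*
$$\sup_{\|\mu\|_1\le M}\ \min_{b\in\mathcal B}\|Kb-u_\mu\|_1\le\kappa/2.$$

*Proof.* By Lemma 1 and dominated convergence, $\mu\mapsto u_\mu$ is continuous into $L^1$. The functions $u_\mu$ thus form a compact set, and it suffices to show that $K(L^\infty)$ is dense in $L^1$.

If it is not, some nonzero $b\in L^\infty$ annihilates it. Then
$$0=\mathbb E[b\,Kb]=\sum_ia_i\big\|\mathbb E[b(X)n(X)\hat X^{\otimes i}]\big\|^2.$$
So $bn$ in the even case, or $bn\hat x_{d+1}$ in the odd case, is orthogonal to every even polynomial in $\hat x$. These polynomials form an algebra containing the constants. They separate points because $\hat x_{d+1}>0$. By Stone–Weierstrass, $b=0$, a contradiction. ∎

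**Lemma 7.** *Let the labels be noisy, and fix $M$ and $\kappa>0$. For all sufficiently large $T$, with probability tending to one as $m\to\infty$, each of (N1)–(N3) is $(R,\kappa)$-expressive and $(H,\zeta)$-regular. The constants are deterministic, and $R=O(T^{1/4})$ uniformly in $m$. For (N1), $H$ is independent of $m$ and $\zeta\to0$. For (N2) and (N3), $\zeta=0$.*

*Proof.* In each case we choose a kernel and approximate the finitely many functions $Kb$ from Lemma 6 within $\kappa/2$.

*(N1).* With probability tending to one, every initial matrix has operator norm at most $3\sqrt m$. For $m\ge4MT$, these norms are at most $4\sqrt m$ throughout $\Theta$. Induction over the layers gives, on $\Theta$,
$$\|\Phi_\omega\|\le C,\qquad \|\Phi_\omega-\Phi_{\omega'}\|\le\frac{C\|\omega-\omega'\|}{\sqrt m},\qquad \|\nabla_\omega f_\theta\|\le\frac{C\|v\|}{\sqrt m},$$
where $C$ depends only on $\ell$. The linearization error in Definition 4 equals
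$$\langle v',\Phi_{\omega'}-\Phi_\omega\rangle-\langle\nabla_\omega f_\theta,\omega'-\omega\rangle=O(MT/\sqrt m).$$
This proves regularity.

The formula of Cho and Saul [2009] states that, for a standard Gaussian vector $W$ and unit vectors $y,y'$,
$$\mathbb E[\operatorname{relu}\langle W,y\rangle\operatorname{relu}\langle W,y'\rangle]=\tfrac12\xi(\langle y,y'\rangle),\qquad \xi(t)=\frac t2+\frac{\sqrt{1-t^2}+t\arcsin t}\pi.$$
By the law of large numbers, applied layer by layer, $\langle\Phi_{\omega_0}(x),\Phi_{\omega_0}(x')\rangle$ converges in probability to
$$K(x,x')=2^{-\ell}\|\tilde x\|\|\tilde x'\|\,\xi^{\circ\ell}(\langle\hat x,\hat x'\rangle).$$
We have $\xi(0)=1/\pi$, $\xi'(0)=1/2$, $\xi''(t)=1/(\pi\sqrt{1-t^2})$ and $\xi(1)=1$. So the Taylor coefficients of $\xi$ are nonnegative and sum to one, and the linear and all even coefficients are positive. Composition preserves these properties, so Lemma 6 applies.

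For $b\in\mathcal B$, take $\bar v=\mathbb E[b(X)\Phi_{\omega_0}(X)]$, which has norm at most $C\|b\|_\infty$. By bounded convergence on the event above, $\|\langle\bar v,\Phi_{\omega_0}\rangle-Kb\|_1\to0$ in probability. Finally, $\Phi_\omega-\Phi_{\omega_0}\to0$ uniformly on $\Theta$.

*(N2).* The frozen features have norm at most $3$ with probability tending to one. Compactness and Taylor's theorem then give regularity with $\zeta=0$. For expressiveness, use the vector $\bar v$ from (N1) with $\ell=1$ on the frozen units, and zero elsewhere.

*(N3).* The first two derivatives of $\tanh$ are bounded. So regularity holds with $\zeta=0$ and with $H$ depending only on $m,M,T$. Apply Lemma 6 to
$$K(x,x')=\mathbb E_e[\operatorname{sign}\langle e,\tilde x\rangle\operatorname{sign}\langle e,\tilde x'\rangle]=\tfrac2\pi\arcsin\langle\hat x,\hat x'\rangle.$$
Let $I=\{i:s_i>T\}$. With probability tending to one, $|I|\ge mT^{-1/2}/2$.

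For $b\in\mathcal B$, put $\chi(e)=\mathbb E[b(X)\operatorname{sign}\langle e,\tilde X\rangle]$. Take $\bar v_i=\sqrt m\,\chi(e_i)/|I|$ for $i\in I$, and zero otherwise. Then $\|\bar v\|^2\le2\|b\|_\infty^2T^{1/2}$, and
$$\langle\bar v,\Phi_\omega(x)\rangle=\frac1{|I|}\sum_{i\in I}\chi(e_i)\tanh\langle W_i,\tilde x\rangle.$$
If each $\tanh\langle W_i,\tilde x\rangle$ is replaced by $\operatorname{sign}\langle e_i,\tilde x\rangle$, this average converges to $Kb$ in $L^1$, in probability. It remains to bound the cost of the replacement.

On $\Theta$ we have $\sum_i\|W_i-s_ie_i\|^2\le4MTm$. So at most $8MT^{-1/4}|I|$ units have moved by more than $T^{7/8}$. For every other $i\in I$, the tanh and the sign differ by at most $2e^{-2T^{7/8}}$, unless $|\langle e_i,\tilde x\rangle|<2T^{-1/8}$.

Hence, as $m\to\infty$, the $L^1$ cost is at most
$$2\|b\|_\infty\Big(8MT^{-1/4}+e^{-2T^{7/8}}+\mathbf P\big(|\langle e,\tilde X\rangle|<2T^{-1/8}\big)\Big)+o_{\mathbf P}(1),$$
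uniformly on $\Theta$. The first term is below $\kappa/4$ for large $T$. ∎

*Proof of Theorem 3.* We make the terms of $\mathcal E$ small in turn.

1. Choose $\Lambda$ to make $\bar\lambda^2/\Lambda$ small. This fixes $M$ and $Q$.
2. Choose $\gamma$ to make $Q^2\varpi(\gamma)$ small, and then $\kappa$ to make $Q^3\kappa/\gamma$ small.
3. Choose $T$ large. By Lemma 7, $R/\sqrt T\to0$.
4. Choose $m$ so that Lemma 7 holds with probability at least $1-\delta/2$ and $\mathsf P\sqrt\zeta$ is small. For (N1), $\mathsf P$ is independent of $m$. In the other cases $\zeta=0$.
5. Choose $B$ and then $S$ to make $\mathsf P\sqrt{\alpha+\nu}$ small.

Theorem 2 with confidence parameter $\delta/2$ completes the proof. ∎

## Appendix D: Proof for Theorem 4

For $M_0\ge2$, the tightened constraint satisfies Definition 2. Let $p^*$ solve (2) with this constraint, so that $c(r(p^*))\le-\epsilon_0/M_0$.

Take any $p$ with $c(r(p))\le0$, and put $p'=(1-1/M_0)p+1/(2M_0)$. By convexity, $p'$ satisfies the tightened constraint. Also $l_{CE}(p')\le\log(2M_0)$ and $\|r(p')-r(p)\|_\infty\le1/M_0$. From $M_0\psi_0(r(p^*))\le J(p^*)\le J(p')$ we obtain
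$$\psi_0(r(p^*))\le\psi_0^*+\frac{1+\log(2M_0)}{M_0}.$$
For large $M_0$ the last term is at most $\Delta/2$. Smoothed labels are noisy, so Theorem 3 and (1) give $\|r(p_B)-r(p^*)\|_\infty\le\min(\Delta/2,\epsilon_0/M_0)$ for suitable hyperparameters. This proves the first claim.

Now let $h^*$ be the unique optimal fair predictor, with values in $\{0,1\}$. Consider any feasible sequence $p_n$ with $\psi_0(r(p_n))\to\psi_0^*$. The predictors are weakly compact in $L^2$ and $r$ is weakly continuous, so $p_n\to h^*$ weakly. Hence
$$\mathbf P\big(\mathbf 1[p_n>1/2]\ne h^*\big)\le2\,\mathbb E|p_n-h^*|=2\,\mathbb E[(p_n-h^*)(1-2h^*)]\to0.$$
The second claim follows by applying the first with a smaller $\Delta$. ∎

## Appendix E: Proof for Theorem 5

Give each of $X=\pm1/8$ probability $m_1=0.025$, and each of $X=\pm1$ probability $m_2=0.475$. Let $Y=\mathbf 1[X>0]$. Let $A=Y$ at $X=\pm1$, and let $A$ be a fair coin at $X=\pm1/8$. Then
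$$r_1(p)-r_0(p)=0.95\,\big(p(1)-p(-1)\big).$$
The constraint exerts no force on the inner points. We show that fitting them saturates the outer points faster than the multiplier can respond.

**Reduction to a differential equation.** At step $i$, the coefficient $z$ in (4) is zero at $\pm1/8$. It equals $\pm z_i$ at $\pm1$, for some $|z_i|\le\lambda_i\le\beta i$. Put $z(t)=z_{\lfloor t/\alpha\rfloor}$, so that $|z(t)|\le\Lambda t/T$.

Fix $T$ and $\Lambda$. Lemmas 2 and 3 do not use label noise. Neither do the regularity and kernel estimates for (N1) in Appendix C. Together they give, with probability at least $1-\delta$,
$$f_{\theta_n}(x)=-\alpha\sum_{i<n}\mathbb E\big[K(x,X)\,\varphi_i'(f_{\theta_i}(X))\big]+o(1).$$
Here $\varphi_i$ is (4) at step $i$, and $K$ is the kernel of (N1) with $\ell=1$. The error is uniform over $n\le B$ and the four points, and it vanishes as $m\to\infty$ and $\alpha,\nu\to0$.

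The functions $\varphi_i'$ are uniformly bounded and Lipschitz. By Gronwall's inequality, the logits are within $o(1)$ of the solution of the corresponding differential equation, driven by the same $z(t)$. That solution is unique, and $K(-x,-x')=K(x,x')$, so it is odd in $x$.

Let $u_1,u_2$ be its values at $x_1=1/8$ and $x_2=1$, and put $K_{ij}=K(x_i,x_j)-K(x_i,-x_j)$. Then $u_i=K_{i1}a_1+K_{i2}a_2$, where $a_1(0)=a_2(0)=0$ and
$$\dot a_1=m_1\sigma(-u_1),\qquad \dot a_2=m_2\sigma(-u_2)\big(1-z(t)\sigma(u_2)\big).$$

**The kernel extrapolates.** For a standard Gaussian pair $(W_1,W_2)$, put
$$o_x=\operatorname{relu}(W_2+W_1x)-\operatorname{relu}(W_2-W_1x).$$
Then $K_{ij}=\frac14\mathbb E[o_{x_i}o_{x_j}]$, and $o_xW_1\ge0$ for $x>0$.

If $W_2\ge0$, then $|o_1|\ge|W_1|\ge4|o_{1/8}|$. If $W_2<0$, then $|o_x|=(|W_1|x-|W_2|)_+$, so $|o_1|\ge8|o_{1/8}|$. Hence $K_{22}\ge4K_{12}$ and $K_{12}\ge4K_{11}>0$. It follows that $u_2\ge4u_1\ge0$ whenever $a_2\ge0$.

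**The multiplier acts too late.** Let $t_0=T/(2\Lambda)$, and take $C_0\ge2$ so that $t_0\ge1$. On $[0,t_0]$ we have $|z|\le1/2$, so $\dot a_2\ge m_2\sigma(-u_2)/2$. On $[0,1]$, $u_2$ is bounded by an absolute constant. So $a_2(t_0)\ge a_*$ for an absolute constant $a_*\in(0,1]$.

Consider times $t$ up to which the total decrease $\int_0^t(\dot a_2)_-$ is at most $a_*$. For such $t$ we have $a_2\ge0$ on $[0,t]$, and $u_1(s)\le u_1(t)+K_{12}$ for $s\le t$. Therefore
$$u_1(t)\ge K_{11}a_1(t)\ge\tfrac12K_{11}m_1\,t\,e^{-u_1(t)-K_{12}}.$$
Since $u\le3e^{u/3}$, there is an absolute constant $C$ with
$$e^{-u_2(t)}\le e^{-4u_1(t)}\le Ct^{-3}.\tag{14}$$
The function $a_2$ decreases only after $t_0$, and there $(\dot a_2)_-\le|z|e^{-u_2}$. Its total decrease is therefore at most
$$\int_{t_0}^\infty\frac t{2t_0}\,Ct^{-3}\,dt=\frac C{2t_0^2}.$$
This is less than $a_*$ when $C_0$ is large. By continuity the total decrease never reaches $a_*$, so (14) holds up to time $T$.

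The parity gap of the solution at time $T$ is thus at least $0.95(1-2CT^{-3})$, which exceeds $0.94$ for large $C_0$. The gap of $p_B$ differs from it by $o(1)$, and so exceeds $0.9$. ∎
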